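# Persistence Diagram Estimation: The Limits of Local Plug-in Approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henneuse (2024b) uses image persistence to estimate the persistence diagram of a piecewise-constant signal at the parametric rate, after observing that the plug-in histogram fails. We ask whether a better plug-in estimator could do the same. We consider all local filters, linear or not, whose output is semialgebraic and has a bounded number of points in its diagram. Suppose that the discontinuities have $\mu$-reach at least $R$, where $R\le 1/32$, that the signal is sampled on a grid of step $h$, and that the filters have window $R$. Image persistence succeeds when $h\lesssim\mu R$. We prove that when $\mu^2R\lesssim h\le\mu R$, every such plug-in estimator has infinite worst-case bottleneck risk, in every dimension $d\ge2$ and even without noise. In the plane, the threshold $\mu^2R$ is sharp up to constants. In the Gaussian white noise model, a local plug-in estimator does attain the parametric rate on Henneuse's class. On an explicit larger class, image persistence still attains it and none of these plug-in estimators does.

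## Introduction

The persistence diagram of a function records the levels at which the components, loops and cavities of its sublevel sets appear and disappear. When the function is observed with noise, the usual practice is to filter the data and compute the diagram of the result. This plug-in strategy is minimax for Hölder signals (Bubenik et al., 2010). It remains so for piecewise-Hölder signals whose discontinuities have positive reach (Henneuse, 2024a).

A second strategy builds two nested filtrations and keeps the homology that survives from the first to the second. It originates in geometric inference (Chazal and Lieutier, 2005; Cohen-Steiner et al., 2007; Chazal et al., 2011), and Bobrowski et al. (2017) applied it to kernel estimators. Henneuse (2024b) uses it to obtain the parametric rate for piecewise-constant signals whose discontinuities have positive $\mu$-reach. His motivation is that the histogram creates long-lived false cycles near sharp corners. This rules out one plug-in estimator. It leaves open whether a median filter, a morphological filter or a convolutional network could replace image persistence.

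The closest negative results that we know are of two kinds. Attali and Lieutier (2013) point out that Betti numbers can be inferred under weaker sampling conditions than those needed by known efficient reconstruction algorithms. They and Attali et al. (2015) prove that realizing a persistent homology group by an intermediate complex is NP-hard. That obstruction is computational, whereas ours holds for unlimited computing time. In digital geometry, Svane (2014) proves that weighted counts of pixel configurations of a fixed size are in general asymptotically biased for intrinsic volumes. Our filters are arbitrary functions of the data in a window whose width may be comparable to that of the image.

Let $d\ge2$ and $Q=[-1/2,1/2]^d$. We want to estimate the diagram $\operatorname{dgm}(f)$ of the sublevel sets $\mathcal F_\lambda=\{f\le\lambda\}$ of a signal $f:Q\to\mathbb R$, in all degrees. Let $1/h$ be an even integer, tile $Q$ by cubes of side $h$, and let $G_h$ be the set of their centres. We consider two models.

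* In the **grid model** we observe $Y_x=f(x)+\sigma\xi_x$ for $x\in G_h$, where $\sigma\ge0$ and the $\xi_x$ are independent standard Gaussians.
* In the **white noise model** we observe $dX=f\,dx+\theta\,dW$, where $\theta>0$. Here $h$ is a tuning parameter, and $Y_x$ denotes the average of $dX$ over the cube centred at $x$.

In both models we put $\eta=\max_x|Y_x-\mathbb EY_x|$. This variable does not depend on $f$. In white noise, $\mathbb P(\eta\ge\theta t)\le2h^{-d}e^{-h^dt^2/2}$.

Boundaries and $\mu$-reaches are computed in $\mathbb R^d$. For $\mu\in(0,1]$, the class $S_d(\mu,R)$ of Henneuse (2024b) is defined by three assumptions.

* **A1.** There are finitely many open subsets $M_i$ of $Q$, whose closures cover $Q$, on each of which $f$ is constant.
* **A2.** At every point, $f$ equals its lower limit along $\bigcup_iM_i$.
* **A3.** For every set $I$ of indices, $\operatorname{reach}_\mu(\bigcup_{i\in I}\partial M_i)\ge R$.

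We define $T_d(R,\kappa)$ by replacing **A3** with the following assumption.

* **A3′.** Each nonempty $\mathcal F_\lambda$ has $\operatorname{reach}_\nu(\mathcal F_\lambda)\ge R$ for some $\nu>0$. Each of its points is within $R/20$ of the centre of a closed ball of radius $\kappa$ contained in $\mathcal F_\lambda$.

The second condition bounds the *leash* of Heiss et al. (2021). By Lemma 1 below, $S_d(\mu,R)\subset T_d(R,\kappa)$ when $\kappa\le\mu R/20$.

### Contribution

A **plug-in estimator** is the diagram of a lower semicontinuous semialgebraic function $\hat f:Q\to\mathbb R$ computed measurably from the data. It is **$\rho$-local** if, for every closed $A\subset Q$, the restriction $\hat f|_A$ is determined by the data within distance $\rho$ of $A$. It has **size $N$** if its diagram never has more than $N$ off-diagonal points. For example, an estimator that outputs an image on a fixed grid, however fine, has finite size. We do not assume linearity, monotonicity or translation invariance, and $\hat f$ need not be close to $f$. The estimator may know all the parameters.

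Throughout, $0<R\le\rho\le1/32$, and $c,C>0$ denote constants that depend only on $d$.

**Theorem 1 (grid model).**

1. *If $h\le c\mu R$, an image persistence estimator built from two $R$-local filters has bottleneck error at most $\eta$ for all $f\in S_d(\mu,R)$.*
2. *If $C\mu^2\rho\le h\le\mu R$, every $\rho$-local plug-in estimator of size $N$ satisfies, for all $\sigma\ge0$ and $\Delta>0$,*
$$\sup_{f\in S_d(\mu,R),\ \|f\|_\infty\le\Delta}\mathbb E\,d_b\big(\operatorname{dgm}(\hat f),\operatorname{dgm}(f)\big)\ \ge\ c\,\frac{h}{\mu R}\,\frac{\Delta}{N}.$$
*In particular, its worst-case risk over $S_d(\mu,R)$ is infinite.*
3. *If $d=2$ and $h\le c\mu^2R$, an $R$-local plug-in estimator of finite size has bottleneck error at most $\eta$ for all $f\in S_2(\mu,R)$. For $d\ge3$, the same holds if $h\le c\mu^3R$.*

Thus, in the plane and with window $R$, plug-in estimators of finite size need a step of order $\mu^2R$, while a step of order $\mu R$ suffices for image persistence.

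**Theorem 2 (white noise model).** *Let $0<\kappa\le cR$.*

1. *If $h\le c\mu^3R$, an $R$-local plug-in estimator of finite size has bottleneck error at most $\eta$ for all $f\in S_d(\mu,R)$.*
2. *If $h\le\kappa/\sqrt d$, the image persistence estimator has bottleneck error at most $\eta$ for all $f\in T_d(R,\kappa)$.*
3. *Every $\rho$-local plug-in estimator of size $N$ satisfies, for all $\theta>0$ and $\Delta>0$,*
$$\sup_{f\in T_d(R,\kappa),\ \|f\|_\infty\le\Delta}\mathbb E\,d_b\big(\operatorname{dgm}(\hat f),\operatorname{dgm}(f)\big)\ \ge\ c\,\frac{\Delta}{N}.$$

The step used by Henneuse (2024b) is also of order $\mu^3R$. Part 1 therefore shows that his main theorem can be obtained by plug-in. Parts 2 and 3 extend that theorem to a class on which no local plug-in estimator of finite size satisfies it.

For losses that count short bars, no bound on the size is needed.

**Theorem 3.** *In Theorem 1(2) and Theorem 2(3), drop the assumption on the size. The inequalities then hold with $d_b$ replaced by the 1-Wasserstein distance and $N$ replaced by $1$. Moreover, for every $\lambda\in(-\Delta,0)$, some signal of the class with values in $\{-\Delta,0\}$ satisfies*
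$$\mathbb P\big(\chi(\{\hat f\le\lambda\})\ne\chi(\mathcal F_\lambda)\big)\ge1/9,$$
*where $\chi$ is the Euler characteristic.*

The new results are the lower bounds and the planar part of Theorem 1(3). The other upper bounds adapt known arguments, which we credit where they are used.

Section 1 collects the tools and Section 2 defines the estimators. Section 3 proves the lower bounds and Section 4 the upper bounds. Two routine lemmas are proved in the appendix.

## 1 Background

### 1.1 Persistent homology

We write $H_*$ for singular homology over a fixed field. Diagrams are matched degree by degree, and a point may be matched with the diagonal. The cost of a matched pair is its sup-norm distance. The bottleneck distance $d_b$ minimizes the largest cost, and the 1-Wasserstein distance $W_1$ minimizes the total cost. By algebraic stability, two $q$-tame modules that are $\eta$-interleaved have diagrams at bottleneck distance at most $\eta$ (Chazal et al., 2009a).

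The symmetric difference of two matched bars has length at most twice their cost. Hence, for two filtrations whose diagrams have $N$ and $N'$ points,
$$\operatorname{Leb}\{\lambda:\text{ the Euler characteristics at level }\lambda\text{ differ}\}\le2W_1\le2(N+N')\,d_b.\tag{1}$$
We also use the identity $\chi(A\cup B)=\chi(A)+\chi(B)-\chi(A\cap B)$ for compact semialgebraic sets.

### 1.2 Generalized gradient

For a compact set $K\subset\mathbb R^d$, let $d_K$ be its distance function and $K^r=\{d_K\le r\}$. For $x\notin K$, let $\Theta_K(x)$ be the centre of the smallest ball containing all the nearest points of $x$ in $K$. Put $\nabla_K(x)=(x-\Theta_K(x))/d_K(x)$. The condition $\operatorname{reach}_\mu(K)\ge R$ means that $|\nabla_K|\ge\mu$ on $\{0<d_K<R\}$.

Since $\Theta_K(x)$ is a convex combination of nearest points, any vector $v\ne0$ gives
$$|\nabla_K(x)|\ \ge\ \min_{y\text{ nearest to }x}\frac{\langle v,x-y\rangle}{|v|\,d_K(x)}.\tag{2}$$

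We use four known facts.

* **F1** (gradient flow; Lieutier, 2004; Chazal et al., 2009b). If $\operatorname{reach}_\mu(K)\ge R$ and $0<d_K(x)\le a<R$, there is a path from $x$ of length at most $(a-d_K(x))/\mu$ along which $d_K$ increases to $a$.
* **F2** (isotopy lemma; Grove, 1993). If $0<r<r'$ and $\nabla_K\neq0$ on $\{r\le d_K\le r'\}$, the inclusion $K^r\subset K^{r'}$ is a homotopy equivalence.
* **F3** (Kim et al., 2020, Theorem 12, with F2 to pass to closed offsets). If $\nu>0$ and $r<\operatorname{reach}_\nu(K)$, the inclusion $K\subset K^r$ is a homotopy equivalence.
* **F4** (stability of critical points; Chazal et al., 2009b). If the Hausdorff distance $d_H(K,K')$ is at most $\zeta$ and $\nabla_K(x)=0$, some $x'$ satisfies $|x-x'|\le2\sqrt{\zeta d_K(x)}$ and $|\nabla_{K'}(x')|\le2\sqrt{\zeta/d_K(x)}$.

The following consequences of **A3** are essentially those used by Henneuse (2024b).

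**Lemma 1.** *Let $f\in S_d(\mu,R)$ and $\mathcal F_\lambda\neq\emptyset$. Then $\operatorname{reach}_\mu(\mathcal F_\lambda)\ge R$. For $0<a<R$, each point of $\mathcal F_\lambda$ is within $a/\mu$ of the centre of a closed ball of radius $a$ contained in $\mathcal F_\lambda$.*

## 2 Procedure description

Let $\widehat P_\lambda=\{x\in G_h:Y_x\le\lambda\}$. The upper bounds use three estimators.

**Dilation.** For $r\ge\sqrt d\,h$, let $\hat f_r(x)=\min\{Y_z:z\in G_h,\ |z-x|\le r\}$. Its sublevel sets are $\widehat P_\lambda^{\,r}\cap Q$. The first plug-in estimator is $\operatorname{dgm}(\hat f_{R/4})$.

**Dilation and hole filling** (grid model, $d=2$). Let $r=R/4$. For $P\subset G_h$, let $\Psi(P)$ be the union of $P^r$ and the components of $\mathbb R^2\setminus P^r$ of diameter at most $r$. Filling small holes is an attribute closing in the sense of Breen and Jones (1996). The map $\Psi$ is increasing, and whether $x\in\Psi(P)$ depends only on the points of $P$ within $3r$ of $x$. The second plug-in estimator uses $\hat f(x)=\min\{\lambda:x\in\Psi(\widehat P_\lambda)\}$.

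**Image persistence.** This is the estimator of Henneuse (2024b), with Euclidean balls and different radii. It is built from $\hat f_{R/10}$ and $\hat f_{3R/10}$, and is the diagram of the module
$$\lambda\mapsto\operatorname{Im}\Big(H_*(\widehat P_\lambda^{\,R/10}\cap Q)\to H_*(\widehat P_\lambda^{\,3R/10}\cap Q)\Big).$$

All these filters are $R$-local. Since $G_h$ has finitely many subsets, the three diagrams have a number of points bounded independently of the data.

Moving a point towards its projection on $Q$ does not increase its distance to any point of $Q$. Also, bounded holes of $P^r$ lie in the convex hull of $P$. Intersecting with $Q$ therefore does not change the homology of these sets, and we omit it from now on.

## 3 Lower bounds

### 3.1 Main proof

The Euler characteristic of a locally computed set is a sum of local terms, a fact familiar from Minsky and Papert (1969). We deduce that a good local estimator has a predictable Euler characteristic even on signals outside the class, provided that each half of the signal looks admissible. We then join two admissible signals of different topology by a chain of such signals. The argument is in the spirit of impossibility proofs for consensus (Fischer et al., 1985).

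Let $Q_-=Q\cap\{x_1<0\}$ and $Q_+=Q\cap\{x_1>0\}$. In both models, the data consist of two independent parts, carried by $Q_-$ and $Q_+$. Call two signals **close on $A$** if the laws of the data in $A$ are within total variation distance $\delta=1/200$.

Let $\mathcal A$ be a finite family of signals with values in $\{-\Delta,0\}$, and write $\chi(f)=\chi(\{f=-\Delta\})$. A pair $(g,g')$ of arbitrary signals is a **left move** if there are $f,f'\in\mathcal A$ such that:

* $g=g'$ on $Q_+$, and $f=f'$ on $Q_+$;
* $\chi(f)=\chi(f')$;
* on $\{x_1\le2\rho\}$, $f$ is close to $g$ and $f'$ is close to $g'$.

Right moves are defined by reflection in $\{x_1=0\}$. A **chain** for $\mathcal A$ is a sequence $g_0,\dots,g_{2J}$ of alternating left and right moves whose two ends are close on $Q$ to members of $\mathcal A$ with different values of $\chi$.

**Proposition 1.** *If $\mathcal A$ has a chain, then for every $\rho$-local plug-in estimator and every $\lambda\in(-\Delta,0)$,*
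$$\max_{f\in\mathcal A}\mathbb P_f\big(\chi(\{\hat f\le\lambda\})\ne\chi(f)\big)\ge1/9.$$

**Proposition 2.** *Under the assumptions of Theorem 1(2), some family $\mathcal A\subset S_d(\mu,R)$ with $|\mathcal A|\le C\mu R/h$ has a chain. Under those of Theorem 2(3), some family $\mathcal A\subset T_d(R,\kappa)$ with $|\mathcal A|\le C$ has a chain. In both cases, the diagram of each member has at most two points.*

*Proof of Theorems 1(2), 2(3) and 3.* The last claim of Theorem 3 follows directly from the two propositions. Next, bound the maximum in Proposition 1 by a sum and integrate over $\lambda$. For some $f\in\mathcal A$, the set of levels with the wrong Euler characteristic has expected measure at least $\Delta/(9|\mathcal A|)$. By (1),
$$\mathbb E\,W_1\ge\frac{\Delta}{18|\mathcal A|}.$$
If the estimator has size $N$, then (1) also gives $\mathbb E\,d_b\ge\Delta/(18|\mathcal A|(N+2))$. ∎

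### 3.2 Proof of Proposition 1

Suppose that all the error probabilities are less than $1/9$. Let $\widehat F=\{\hat f\le\lambda\}$. Write $Z(U,V)=\chi(\widehat F)$ when the data are $U$ on $Q_-$ and $V$ on $Q_+$. Then
$$Z=\chi(\widehat F\cap\{x_1\le\rho\})+\Big[\chi(\widehat F\cap\{x_1\ge\rho\})-\chi(\widehat F\cap\{x_1=\rho\})\Big].$$
By locality, the bracket depends only on $V$, and the first term only on the data in $\{x_1\le2\rho\}$. Hence $Z(U,V)-Z(U',V)$ is a function of $U$, $U'$ and the restriction of $V$ to $\{x_1\le2\rho\}$.

Consider a left move $(g,g')$ followed by a right move $(g',g'')$. Take independent $U,U',V,V'$ such that $(U,V)$, $(U',V)$ and $(U',V')$ have the laws of the data under $g$, $g'$ and $g''$.

Replacing $g,g'$ by their witnesses $f,f'$ changes the joint law of $U$, $U'$ and the restriction of $V$ by at most $3\delta$. Under the witnesses, $Z(U,V)$ and $Z(U',V)$ both equal $\chi(f)$ except on an event of probability less than $2/9$. Therefore
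$$\mathbb P\big(Z(U,V)\ne Z(U',V)\big)<2/9+3\delta.$$
The same bound holds for the right move, so
$$\mathbb P\big(Z(U,V)=Z(U',V')\big)>1-4/9-6\delta>1/2.$$

These two variables are independent. The probability that they agree is thus at most the mass of the largest atom of either one. So they have atoms of masses $a>1/2$ and $a'>1/2$. If these atoms were at different integers, the probability of agreement would be at most $a(1-a')+a'(1-a)<1/2$. Hence the same integer has probability more than $1/2$ under $g$ and under $g''$.

By induction, the same integer has probability more than $1/2$ at both ends of the chain. But at each end, $Z$ equals the Euler characteristic of the corresponding member of $\mathcal A$ with probability at least $1-1/9-\delta$. These two values differ, which is a contradiction. ∎

### 3.3 Proof of Proposition 2

Write $x=(z,t)$ with $z\in\mathbb R^{d-1}$. For $\varphi:\mathbb R^{d-1}\to[0,1/4]$, let
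$$f_\varphi=0\ \text{ on }\{0<t<\varphi(z)\},\qquad f_\varphi=-\Delta\ \text{ elsewhere}.$$
We call $\{t=0\}$ the floor and the graph of $\varphi$ the ceiling.

The signals of the chain will show a gap between floor and ceiling with a neck near the origin. Assumption **A3** forbids a neck narrower than $2R$. However, invisible teeth hanging from the ceiling can make the true gap narrow steadily towards a contact point on the right, or equally well on the left. Each half of the picture is then admissible, and we can raise the ceiling one half at a time.

The next lemma isolates the points at which **A3** needs checking.

**Lemma 2.** *Let $\varphi$ be $L$-Lipschitz, equal to $1/4$ for $|z|\ge1/4$, and zero at no more than one point. Let $0<\nu\le\min\{d^{-1/2},(1+L^2)^{-1/2}\}$, and let $K$ be the union of the floor and the ceiling. Suppose that $|\nabla_K|\ge\nu$ at every point of the gap that is at the same distance $D<R$ from both. Then $f_\varphi\in S_d(\nu,R)$.*

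**Step 1: the signals.** Assume $C\mu^2\rho\le h\le\mu R$. In Steps 1 and 2, $h$ may be any real number in this range. Put
$$\varepsilon=\frac{h}{400\mu}\le\frac{R}{400},\qquad n=\lceil 2R/\varepsilon\rceil,\qquad m=k\mu,$$
and let $L\ge1/(2\mu)$. The constant $k=k(d)$ is fixed in Step 2, and $C$ is then taken large in terms of $k$ and $d$. Since $\mu\le1/C$, we may assume that $\mu$ is small, $m\le1$ and $L\ge10$.

Let $\Lambda=h\mathbb Z^{d-1}$. Choose $p=(p_1,0,\dots,0)\in\Lambda$ with $3\rho\le p_1\le4\rho$. Then $|p|\le1/8$. If $C\ge1600k$, we also have
$$m|p|\le4k\mu\rho\le\varepsilon.\tag{3}$$
This inequality is the source of the threshold $\mu^2\rho$.

Let $b(z)=16(|z|-1/8)_+^2$. For integers $3\le i,j\le n$ with $|i-j|\le1$, the *visible ceiling* is
$$u_{ij}(z)=\min\{1/4,\ b(z)+m|z|+\varepsilon\,\iota(z_1)\},$$
where $\iota=i$ on $(-\infty,0)$ and $\iota=j$ on $[0,\infty)$. Let $g_{ij}=f_{u_{ij}}$. Define $\tilde u_{ij}$ in the same way, with the jump of $\iota$ replaced by linear interpolation on $[-2\varepsilon/L,0]$.

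The tips of the teeth lie on the graph of
$$\bar\psi=\min\{\psi,1/4\},\qquad\text{where }\ \psi(z)=b(z)+m|z-p|+(j-2)\varepsilon.$$
The function $\bar\psi$ is $5$-Lipschitz, is at least $\varepsilon$, and equals $1/4$ for $|z|\ge1/4$. By (3),
$$\bar\psi\le\tilde u_{ij}\le\bar\psi+4\varepsilon.\tag{4}$$

For $L_1\in\{10,L\}$, the *true ceiling* is
$$\varphi(z)=\min\Big\{\tilde u_{ij}(z),\ \ \min_{q\in\Lambda}\big(\bar\psi(q)+L|z-q|\big),\ \ L_1|z-p|\Big\}.\tag{5}$$
The second term describes the teeth, and the third a pillar that touches the floor. The first two terms are at least $\bar\psi$. The function $\varphi$ is $L$-Lipschitz, vanishes only at $p$, and equals $1/4$ for $|z|\ge1/4$. On $\{z_1\ge0\}$ it does not depend on $i$.

Write $f_{ij}=f_\varphi$ when $L_1=10$, and $f_*=f_\varphi$ when $i=j=3$ and $L_1=L$. Let $\mathcal A$ consist of the $f_{ij}$, their mirror images, $f_*$ and $g_{nn}$. Then $|\mathcal A|\le7n\le C\mu R/h$.

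For $g_{nn}$, the set where the signal equals $-\Delta$ consists of two disjoint contractible pieces, so $\chi=2$. For the other members, the two pieces meet at one point and their union is contractible, so $\chi=1$. Each diagram has at most two points.

**Step 2: the $\mu$-reach.** We show that
$$\mathcal A\subset S_d(\nu,R),\qquad\nu=\min\{\mu,(1+L^2)^{-1/2}\}.\tag{6}$$
For $g_{nn}$, the ceiling is $5$-Lipschitz and has height at least $2R$, so Lemma 2 applies with no point to check.

Now let $\varphi$ be given by (5). Let $x=(z,D)$ be a point of the gap at distance $D<R$ from both floor and ceiling. On the disc $B=\{w:|w-z|\le D\}$, put
$$\gamma(w)=D+\sqrt{D^2-|w-z|^2}.$$
The open ball of radius $D$ about $x$ lies below the ceiling. Hence $\gamma\le\varphi$ on $B$, and the nearest points on the ceiling are the points $(w,\varphi(w))$ with $\gamma(w)=\varphi(w)$. Since $\varphi(p)=0$, we have $p\notin B$. Let $e=(z-p)/|z-p|$. We claim that each such $w$ satisfies
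$$\langle z-w,e\rangle\ge4\mu D.\tag{7}$$

We start with a general observation. Let $\beta$ be the sum of $\alpha|\cdot-p|$, with $\alpha>0$, and a $C^1$ convex function that is minimal at $p$. Let $w_*$ minimize $\beta-\gamma$ on $B$, and put $\tau=\nabla\beta(w_*)$. The point $w_*$ is interior, because $\gamma$ has infinite slope at the rim. Thus $\nabla\gamma(w_*)=\tau$, that is,
$$z-w_*=\frac{D\tau}{\sqrt{1+|\tau|^2}}.$$
Convexity gives $\langle\tau,w_*-p\rangle\ge\alpha|w_*-p|$, and in particular $|\tau|\ge\alpha$. It follows that
$$\langle\tau,z-p\rangle=\langle\tau,w_*-p\rangle+|\tau||z-w_*|\ge\alpha|z-p|,$$
and so
$$\langle z-w_*,e\rangle\ge\frac{\alpha D}{\sqrt{1+|\tau|^2}}.\tag{8}$$

*First case: $\varphi(w)=L_1|w-p|$.* Take $\beta=L_1|\cdot-p|$. Then $w_*=w$ and $|\tau|=\alpha=L_1$. So (8) gives $\langle z-w,e\rangle\ge D/2$, which implies (7).

*Second case: $\varphi(w)<L_1|w-p|$.* Then $\bar\psi(w)\le\varphi(w)=\gamma(w)\le2D<1/4$. Thus $\Phi=\psi-\gamma$ satisfies $\Phi(w)\le0$. Moreover $\varepsilon\le2D$, so $h\le800\mu D$.

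Take $\beta=\psi$ and $\alpha=m$. Since $\psi(w_*)\le\gamma(w_*)<1/4$, we have $|\tau|\le5$, and hence $|z-w_*|\le5D/\sqrt{26}$. The ball of radius $D/200$ about $w_*$ therefore stays at distance at least $D/100$ from the rim of $B$ and from $p$. On this ball, $\nabla\Phi$ is $(C_1/D)$-Lipschitz for an absolute constant $C_1$.

Choose $q\in\Lambda$ with $|q-w_*|\le\sqrt d\,h$. For small $\mu$, the point $q$ lies in this ball. The tooth at $q$ gives $\gamma(q)\le\varphi(q)\le\psi(q)$, so $\Phi(q)\ge0\ge\Phi(w)$. As $\Phi$ is $(1/D)$-strongly convex on $B$,
$$\frac{|w-w_*|^2}{2D}\le\Phi(w)-\Phi(w_*)\le\Phi(q)-\Phi(w_*)\le\frac{C_1dh^2}{2D}.$$
Hence $|w-w_*|\le k_0\mu D$, where $k_0=800\sqrt{C_1d}$. By (8), $\langle z-w,e\rangle\ge(k/6-k_0)\mu D$. The choice $k=6k_0+24$ proves (7).

Finally, let $v=(e,2\mu)$, so that $|v|\le2$. The nearest point $y$ on the floor has $\langle v,x-y\rangle=2\mu D$. By (7), each nearest point on the ceiling has $\langle v,x-y\rangle\ge4\mu D-2\mu D$. Thus (2) gives $|\nabla_K(x)|\ge\mu$, and Lemma 2 proves (6).

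**Step 3: the chain.** By (4), the tooth at $q$ is lower than $\tilde u_{ij}$ only where $|z-q|<8\varepsilon/L$. Likewise, the pillar is lower than $\tilde u_{ij}$ only where $|z-p|<2(j+2)\varepsilon/L_1$. For $f_{ij}$ this last radius is less than $\rho$, and for $f_*$ it equals $10\varepsilon/L$.

Let $E_L$ be the set of $(z,t)\in Q$ such that $z$ is within $10\varepsilon/L$ of $\Lambda\cup\{z_1=0\}$. We have shown that, outside $E_L$,
$$f_{ij}=g_{ij}\ \text{ on }\{x_1\le2\rho\},\qquad f_*=g_{33}\ \text{ on }Q.$$

Suppose that any two $\{-\Delta,0\}$-valued signals that differ only on $E_L$ are close. Then
$$g_{33},\ g_{43},\ g_{44},\ g_{54},\ \dots,\ g_{nn}$$
is a chain. Indeed, the left move $(g_{jj},g_{j+1,j})$ is witnessed by $f_{jj}$ and $f_{j+1,j}$. The right move $(g_{j+1,j},g_{j+1,j+1})$ is witnessed by the mirror images of $f_{j,j+1}$ and $f_{j+1,j+1}$. The two ends correspond to $\chi(f_*)=1$ and $\chi(g_{nn})=2$. It remains to choose $L$.

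*Grid model.* Take $L=1/(2\mu)$, so that $\nu=\mu$ in (6). Then $10\varepsilon/L=h/20$, whereas all coordinates of design points are odd multiples of $h/2$. So $E_L$ contains no design point, and changes on $E_L$ do not affect the data.

*White noise model.* Here $\mu$ and $h$ are auxiliary parameters. Take $\mu=R/(C\rho)$ and $h=\mu R$, so that $\varepsilon=R/400$ and $n=800$. A change on $E_L$ alters the law of the data by at most $\Delta\operatorname{Leb}(E_L)^{1/2}/(2\theta)$ in total variation. This is less than $\delta$ when $L$ is large.

We must also check **A3′**. Its first condition follows from (6) and Lemma 1. For the second, define
$$\varphi_0=\min\{\bar\psi+4\varepsilon,\ 10|\cdot-p|\}\ \text{ for }f_{ij},\qquad\varphi_0=\bar\psi+4\varepsilon\ \text{ for }f_*,\qquad\varphi_0=u_{nn}\ \text{ for }g_{nn}.$$
In each case $\varphi_0$ is $10$-Lipschitz and at most $1/3$. It lies above the ceiling, and exceeds it by at most $10\varepsilon=R/40$. For $f_*$, this uses that the pillar matters only where $|z-p|<\varepsilon$.

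The sets $Q$, $Q\cap\{t\le0\}$ and $Q\cap\{t\ge\varphi_0\}$ satisfy an interior cone condition with constants depending only on $d$. Each of their points is therefore within $R/40$ of the centre of a ball of radius $cR$ contained in the same set. Hence $\mathcal A\subset T_d(R,\kappa)$. ∎

## 4 Convergence results

### 4.1 Main proof

The planar estimator relies on the following reconstruction result. It tolerates a Hausdorff error of order $\mu R$, where the offset theorem of Chazal et al. (2009b) requires one of order $\mu^2R$.

**Proposition 3.** *Let $F\subset\mathbb R^2$ be compact with $\operatorname{reach}_\mu(F)\ge R$. Let $P$ be finite, with $P\subset F\subset P^\zeta$ and $0<\zeta\le\mu R/800$. Then $F\subset\Psi(P)$, and this inclusion induces an isomorphism in homology.*

*Proof of Theorems 1(1), 1(3), 2(1) and 2(2).* Let $P_\lambda=\{x\in G_h:\mathbb EY_x\le\lambda\}$. Then $P_{\lambda-\eta}\subset\widehat P_\lambda\subset P_{\lambda+\eta}$. All three constructions are increasing in the point set, so each estimated module is $\eta$-interleaved with its noiseless version. By algebraic stability, it suffices to show that inclusions identify the noiseless module with $(H_*(\mathcal F_\lambda))_\lambda$.

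Fix $\lambda$ and write $F=\mathcal F_\lambda$, $P=P_\lambda$. If $F$ is empty, so is $P$. Otherwise, every point of $P$ is within $\sqrt d\,h$ of $F$, and $P\subset F$ in the grid model. Conversely, a closed ball of radius $\sqrt d\,h$ in $F$ contains a cube of the grid, whose centre is in $P$. With Lemma 1, this gives
$$d_H(P,F)\le\zeta:=2\sqrt d\,h/\mu\qquad\text{for }f\in S_d(\mu,R).$$
Similarly, $d_H(P,F)\le R/10$ for $f\in T_d(R,\kappa)$ when $\sqrt d\,h\le\kappa\le R/20$.

*Image persistence.* We use the sandwich argument of Chazal and Lieutier (2005) and Cohen-Steiner et al. (2007). With $a=R/10$,
$$F\subset P^a\subset F^{2a}\subset P^{3a}\subset F^{4a}.$$
By F3, $H_*(F)$ injects into $H_*(P^{3a})$ and has the same image there as $H_*(F^{2a})$. This image is therefore also that of $H_*(P^a)$. This proves Theorem 2(2). Taking $\kappa=\mu R/20$ proves Theorem 1(1).

*Dilation.* We follow Chazal et al. (2009b). If $h\le c\mu^3R$, then $\zeta\le\mu^2R/100$. By F4, a zero of $\nabla_P$ in $\{R/4\le d_P\le R/2\}$ would give a point with $0<d_F<R$ and $|\nabla_F|\le2\mu/5$. This contradicts Lemma 1. With $r=R/4$, consider
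$$F\subset P^r\subset F^{r+\zeta}\subset P^{r+2\zeta}.$$
By F3 and F2, both composites of two consecutive inclusions induce isomorphisms. Hence all three inclusions do. This proves Theorem 2(1), and Theorem 1(3) for $d\ge3$.

*Dilation and hole filling.* If $d=2$ and $h\le c\mu^2R$, then $\zeta\le\mu R/800$, and Proposition 3 applies. ∎

### 4.2 Proof of Proposition 3

Let $r=R/4$ and $\ell=\zeta/\mu\le r/200$. Then $F\subset P^r\subset F^r$. Let $\Omega$ be a component of $\mathbb R^2\setminus P^r$. We show that $\Omega$ is filled exactly when $\Omega\subset F^r$.

Suppose first that $\Omega$ meets $\{d_F>r\}$. By F1, it contains a point with $d_F\ge2r$, and hence an open disc of radius $r$. So it is not filled.

Suppose now that $\Omega\subset F^r$, and let $x\in\Omega$. Since $d_F(x)>r-\zeta$, F1 gives a point $x'$ with $|x-x'|\le\ell$ and $d_F(x')>r$. Thus $x$ and $x'$ lie in different components of $\mathbb R^2\setminus P^r$. By Alexander duality, some loop in $P^r$ has different winding numbers around them.

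Every loop in the union of discs $P^r$ is homologous in $P^r$ to a closed polygon with vertices in $P$ and sides of length at most $2r$. One such side $[p,p']\subset P^r$ must therefore meet $[x,x']$, at a point $w$ with $|w-x|\le\ell$.

The lengths $|w-p|$ and $|w-p'|$ both exceed $r-\ell$, so both are less than $r+\ell$. Take coordinates with origin $w$ and second axis along $[p,p']$. If $|y|\le19\ell$ and $|y_2|\ge2\ell$, the squared distance from $y$ to one of $p,p'$ is at most $361\ell^2+(r-\ell)^2\le r^2$. A path in $\Omega$ also cannot cross $[p,p']$. Consequently:

> Every path in $\Omega$ that stays within $18\ell$ of $x$ lies in one of the two half-strips $\{\pm y_1>0,\ |y_2|<2\ell\}$.

Assume that $\operatorname{diam}\Omega>9\ell$. Then some path in $\Omega$ joins two points $a,a'$ with $|a-a'|=9\ell$ and stays within $9\ell$ of $a$. Apply the preceding statement to a point $x$ of this path that is equidistant from $a$ and $a'$.

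In the associated coordinates, $a$ and $a'$ lie in the same half-strip, and their norms differ by at most $2\ell$. Their first coordinates thus differ by at most $4\ell$, and so do their second coordinates. This gives $|a-a'|\le8\ell$, a contradiction. Hence $\operatorname{diam}\Omega\le9\ell\le r$, and $\Omega$ is filled.

We conclude that $F\subset\Psi(P)\subset F^r$, and that every component of the complement of $\Psi(P)$ meets the complement of $F^r$. By F3, $H_*(F)\to H_*(\Psi(P))$ is injective. We check surjectivity in each degree.

* In degree $0$, every point of $\Psi(P)$ is joined to $P\subset F$ within $\Psi(P)$.
* In degree $1$, a cycle of $\Psi(P)$ that bounds in $F^r$ has winding number zero around every point outside $F^r$. The same then holds around every point outside $\Psi(P)$, so the cycle bounds in $\Psi(P)$. Thus $H_1(\Psi(P))\to H_1(F^r)$ is injective, and surjectivity follows from F3.
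* In higher degrees, the planar semialgebraic set $\Psi(P)$ has no homology. ∎

## 5 Discussion

Whether image persistence is needed depends on the resolution. At the step $h\asymp\mu^3R$ of Henneuse (2024b), one Euclidean dilation is enough. At the step $h\asymp\mu R$, with $\mu$ small, the image between two dilations succeeds and no single $R$-local filter of finite size does. The estimators of Section 2 have a bounded number of points, and so do the true diagrams, which equal their noiseless versions. Their $W_1$ error is thus at most a constant multiple of $\eta$, with a constant depending on $d$, $h$ and $R$. By Theorem 3, the separation therefore also holds in $W_1$, with no restriction on the size.

Some restriction such as locality is necessary. At the resolutions where image persistence succeeds, Section 4.1 shows that the diagram is a $1$-Lipschitz function of $(\mathbb EY_x)_x$ for the sup norm. One can therefore plug in any member of the class that nearly minimizes the sup-norm distance to the data. This estimator is global. So are filters tuned on the whole image, and our lower bounds do not cover them.

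Three questions remain open. For $d\ge3$ and window $R$, we only locate the plug-in threshold between $\mu^3R$ and $\mu^2R$. For windows $\rho$ much larger than $R$, we have no estimator matching the threshold $\mu^2\rho$. Finally, our bottleneck bounds do not exclude local estimators whose diagrams contain arbitrarily many short bars.

## References

* Attali, D., Bauer, U., Devillers, O., Glisse, M. and Lieutier, A. (2015). Homological reconstruction and simplification in $\mathbb R^3$. *Comput. Geom.* 48.
* Attali, D. and Lieutier, A. (2013). Optimal reconstruction might be hard. *Discrete Comput. Geom.* 49.
* Bobrowski, O., Mukherjee, S. and Taylor, J. (2017). Topological consistency via kernel estimation. *Bernoulli* 23.
* Breen, E. and Jones, R. (1996). Attribute openings, thinnings, and granulometries. *Comput. Vis. Image Underst.* 64.
* Bubenik, P., Carlsson, G., Kim, P. and Luo, Z.-M. (2010). Statistical topology via Morse theory, persistence and nonparametric estimation. *Contemp. Math.* 516.
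* Chazal, F., Cohen-Steiner, D., Glisse, M., Guibas, L. and Oudot, S. (2009a). Proximity of persistence modules and their diagrams. *Proc. SoCG.*
* Chazal, F., Cohen-Steiner, D. and Lieutier, A. (2009b). A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.* 41.
* Chazal, F., Guibas, L., Oudot, S. and Skraba, P. (2011). Scalar field analysis over point cloud data. *Discrete Comput. Geom.* 46.
* Chazal, F. and Lieutier, A. (2005). Weak feature size and persistent homology. *Proc. SoCG.*
* Cohen-Steiner, D., Edelsbrunner, H. and Harer, J. (2007). Stability of persistence diagrams. *Discrete Comput. Geom.* 37.
* Fischer, M., Lynch, N. and Paterson, M. (1985). Impossibility of distributed consensus with one faulty process. *J. ACM* 32.
* Grove, K. (1993). Critical point theory for distance functions. *Proc. Sympos. Pure Math.* 54.
* Heiss, T., Tymochko, S., Story, B., Garin, A., Bui, H., Bleile, B. and Robins, V. (2021). The impact of changes in resolution on the persistent homology of images. arXiv:2111.05663.
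* Henneuse, H. (2024a). Persistence diagram estimation of multivariate piecewise Hölder-continuous signals. arXiv:2403.19396.
* Henneuse, H. (2024b). Persistence diagram estimation: beyond plug-in approaches. arXiv:2405.18005.
* Kim, J., Shin, J., Chazal, F., Rinaldo, A. and Wasserman, L. (2020). Homotopy reconstruction via the Čech complex and the Vietoris–Rips complex. *Proc. SoCG*; arXiv:1903.06955.
* Lieutier, A. (2004). Any open bounded subset of $\mathbb R^n$ has the same homotopy type as its medial axis. *Comput.-Aided Des.* 36.
* Minsky, M. and Papert, S. (1969). *Perceptrons.* MIT Press.
* Svane, A. M. (2014). On multigrid convergence of local algorithms for intrinsic volumes. *J. Math. Imaging Vision* 49; arXiv:1310.1783.

## Appendix A. Proof of Lemma 1

Let $I$ be the set of indices $i$ such that $f\le\lambda$ on $M_i$, and let $K=\bigcup_{i\in I}\partial M_i$. By **A1** and **A2**, $\mathcal F_\lambda=\bigcup_{i\in I}\overline{M_i}$. Since $\partial\mathcal F_\lambda\subset K\subset\mathcal F_\lambda$, a point outside $\mathcal F_\lambda$ has the same nearest points in both sets. This proves the first claim.

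Let $x\in M_i\setminus K$ with $i\in I$. By F1, a path of length at most $a/\mu$, possibly constant, leads from $x$ to a point with $d_K\ge a$ without meeting $K$. The closed ball of radius $a$ about this point lies in $\overline{M_i}$. Since $K$ is nowhere dense, such points $x$ are dense in $\mathcal F_\lambda$. The second claim follows by compactness. ∎

## Appendix B. Proof of Lemma 2

The three regions $\{t<0\}$, $\{0<t<\varphi\}$ and $\{t>\varphi\}$ of $Q$ satisfy **A1** and **A2**. Let $K_I$ be a union of some of their boundaries, and let $x=(z,t)$ be at distance $D\in(0,R)$ from $K_I$.

Suppose first that $|z|>3/8$. Within distance $R$ of $x$, the regions coincide with three stacked boxes whose sides are at least $1/4$. If $x$ is outside the selected boxes, their union is convex within this distance, so the nearest point is unique. If $x$ is inside one of them, its nearest points are projections on pairwise orthogonal faces. Taking for $v$ the sum of their inward normals in (2) gives $|\nabla_{K_I}(x)|\ge d^{-1/2}$.

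Suppose now that $|z|\le3/8$. Within distance $R$ of $x$, the set $K_I$ is a union of some of the graphs $t=-1/2$, $t=0$, $t=\varphi(z)$ and $t=1/2$.

Assume that all nearest points lie on one of these graphs, with $x$ above it, say. For each nearest point $y=(w,t')$, the downward cone of slope $L$ with apex $y$ misses the open ball of radius $D$ about $x$. Hence $|z-w|\le L(t-t')$. Taking $v$ vertical in (2) gives $|\nabla_{K_I}(x)|\ge(1+L^2)^{-1/2}$.

Otherwise, since the top and bottom faces are far from the other two graphs, some nearest point lies on the floor only and another on the ceiling only. The segments from $x$ to these points cannot cross either graph, so $x$ lies in the gap. The hypothesis of the lemma then gives $|\nabla_{K_I}(x)|\ge\nu$. ∎
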